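# Stabilization of Two-Dimensional Feedback Systems over Networks: Exact Limits on Sampling and Bit Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a linear continuous two-dimensional (2-D) Roesser plant, sampled on a rectangular lattice, can be stabilized by a quarter-plane causal controller. Stability is required against disturbances, boundary data and sensor noise, in norms that include the behavior between samples. First, stabilization is shown to be possible exactly when the two diagonal blocks of the state matrix are Hurwitz and two rank conditions hold on the aliased unstable modes. A finite-order controller then gives finite $\mathcal L_2$ gain under sufficiently fine logarithmic quantization and event triggering. Next, the Kalman–Ho–Narendra theorem is shown to fail in two dimensions. With one input or one output per cell, a strictly unstable plant cannot be stabilized once both periods are large, whatever the hold and the sampler. In contrast, two point samples and two pulses per cell suffice at almost all periods, for plants that satisfy the analog Hautus conditions and have Hurwitz, nonresonant diagonal blocks. Finally, whenever stabilization is possible, the infimal bit rate per unit area that keeps the state bounded under bounded disturbances is given by an explicit integral, which does not depend on the periods. An example is solved in closed form.

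## I. Introduction

Gas absorption, stream heating and other transport processes evolve in two independent variables, and they are commonly described by the continuous form of Roesser's model [2], [3]. A digital controller for such a process sees finitely many values in each cell of a lattice and receives them through a link of limited capacity. Yan, Su, Gupta and Antsaklis [1] asked when the resulting loop is stable, and gave sufficient conditions based on dissipativity. Their treatment of sampling uses either a finite-dimensional discretization (see [4]) or an assumed bound on the derivatives of the output. The underlying question remains: which networks allow a given 2-D plant to be stabilized at all?

For 1-D plants the answer is classical. By the theorem of Kalman, Ho and Narendra [5], sampling preserves stabilizability and detectability outside a discrete set of periods; see [6] for general holds. The bit rate needed is the sum of the real parts of the unstable eigenvalues [7]–[9]. Logemann [10] characterized sampled-data stabilizability for infinite-dimensional systems, in a setting with finitely many unstable modes. These results do not cover a 2-D plant, whose unstable modes fill part of a complex curve.

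Three other lines of work are close. Discrete 2-D systems have rank tests on the bidisc; see the survey [11]. However, exact sampling of a continuous Roesser plant does not produce a finite Roesser model, because a whole function crosses each edge of a cell. Spatially invariant and spatially periodic systems in continuous time are studied by Fourier methods in [12], [13]. In signal processing, Lu and Vetterli [14] and Aldroubi et al. [15] showed that aliasing prevents stable recovery of a diffusing field from sparse uniform spatial samples, and that periodic nonuniform samples remove the obstruction. Those two papers concern open-loop reconstruction of bandlimited fields from samples that are continuous in time.

This paper answers the question for linear plants on rectangular lattices.

1. Theorem 1 is a necessary and sufficient test for given periods, hold and sampler. Necessity holds against all causal controllers, including nonlinear ones. Sufficiency holds with the logarithmic quantizers of [1] and a local event trigger, if these are fine enough.
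2. Theorem 2 finds the number of channels needed per cell. For a strictly unstable plant, one channel fails at *all* sufficiently long periods. Under a generic nonresonance condition, at most two aliased modes coincide at almost all periods, and two copies of adequate analog channels suffice.
3. Theorem 3 gives the infimal bit rate per unit area.

The proofs use lifting [16], Floquet theory [17] and a controller realization of the type used in system level synthesis [18]. The remedy of bunched samples is taken from [14]. The rate proof uses the volume counting of [7]–[9], and it passes through a Mahler measure, whose role as the entropy of algebraic $\mathbb Z^d$-actions is due to Lind, Schmidt and Ward [19].

Section II sets up the problem and Section III states the results. Section IV treats an example, and Section V concludes. The proofs are in the Appendix.

**Notation:** The Euclidean norm and the induced matrix norm are written $|\cdot|$. Pairs are ordered componentwise. We write $kh=(k_1h_1,k_2h_2)$, $\zeta^k=\zeta_1^{k_1}\zeta_2^{k_2}$ and $s\cdot z=s_1z_1+s_2z_2$. The closed unit disc is $\bar{\mathbb D}$, and integrals over the torus $\mathbb T^2$ use normalized measure. The letter $c$ denotes a positive constant that may change from line to line.

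## II. Background

### A. Preliminaries

The plant is

$$
\begin{pmatrix}\partial x_h/\partial z_1\\ \partial x_v/\partial z_2\end{pmatrix}=Ax+\mathcal Hu+w,\qquad A=\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix},\qquad z\in[0,\infty)^2. \tag{1}
$$

Here $x=(x_h,x_v)\in\mathbb R^{n_h}\times\mathbb R^{n_v}$, $n=n_h+n_v$, $w$ is a disturbance, and $\mathcal Hu$ is the held input defined below. The boundary data are $x^0=(x_h(0,\cdot),x_v(\cdot,0))$. All functions are locally bounded and Borel. Equation (1) is understood in integral form on every horizontal and vertical line, so Picard iteration gives a unique solution defined at every point.

Put

$$
P(s)=\operatorname{diag}(s_1I_{n_h},s_2I_{n_v})-A,\qquad \Phi(s_1)=A_{22}+A_{21}(s_1I-A_{11})^{-1}A_{12}.
$$

Then $\det P(s)=\det(s_1I-A_{11})\det(s_2I-\Phi(s_1))$. The set of *unstable modes* is

$$
\mathcal Z=\{s\in\mathbb C^2:\ \operatorname{Re}s_1\ge0,\ \operatorname{Re}s_2\ge0,\ \det P(s)=0\}.
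$$

The plant is *strictly unstable* if some point of $\mathcal Z$ has both real parts positive.

If $A_{11}$ and $A_{22}$ are Hurwitz, then $\mathcal Z$ is compact. Indeed, on $\mathcal Z$ the matrix $(s_1I-A_{11})^{-1}A_{12}(s_2I-A_{22})^{-1}A_{21}$ has the eigenvalue $1$, and both resolvents are bounded on the closed right half-plane and vanish at infinity.

An input matrix $B$ and an output matrix $C$ satisfy the *analog Hautus conditions* if

$$
\operatorname{rank}\begin{pmatrix}P(s)&B\end{pmatrix}=\operatorname{rank}\begin{pmatrix}P(s)\\C\end{pmatrix}=n\qquad\text{for all } s\in\mathcal Z. \tag{2}
$$

### B. Problem Formulation

Fix periods $h=(h_1,h_2)$ and let $\Omega=[0,h_1)\times[0,h_2)$. Cell $k\in\mathbb N^2$ is $kh+\Omega$. A *hold* is a bounded Borel function $\beta:\Omega\to\mathbb R^{n\times m}$. A *sampler* is a finite $\mathbb R^{p\times n}$-valued measure $\mu$ on $\Omega$. They act by

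$$
(\mathcal Hu)(kh+z)=\beta(z)u_k\quad(z\in\Omega),\qquad y_k=(\mathcal Sx)_k+e_k,\qquad(\mathcal Sx)_k=\int_\Omega\mu(dz)\,x(kh-z).
$$

Here $e$ is sensor noise, and $x=0$ outside the quadrant. The *standard network* is the one used in [1]: the zero-order hold $\beta\equiv B$ and the point sampler $(\mathcal Sx)_k=Cx(kh)$. Define

$$
\hat\beta(s)=\int_\Omega e^{-s\cdot z}\beta(z)\,dz,\qquad\hat\mu(s)=\int_\Omega e^{-s\cdot z}\mu(dz).
$$

A *causal controller* is any rule that makes $u_k$ a function of $(y_j)_{j\le k}$. Since $y_k$ depends only on the $u_j$ with $j\le k$ and $j\ne k$, the loop is well posed.

For a sequence, $\|\cdot\|_q$ is the $\ell_q$ norm. For a function, it is the $\ell_q$ norm of its suprema over the cells, or over the boundary intervals in the case of $x^0$. Point sampling is bounded in these norms, whereas it is not bounded on $\mathcal L_2$. Up to the factor $\sqrt{h_1h_2}$, the norm $\|\cdot\|_2$ dominates the $\mathcal L_2$ norm and equals it on held signals.

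**Definition 1.** Let $1\le q\le\infty$. A causal controller is *$q$-stabilizing* if there are $\epsilon,c>0$ such that $\|(w,x^0,e)\|_q\le\epsilon$ implies $\|(x,u)\|_q\le c$.

This is weaker than finite gain, with or without a bias. The problem is to decide when such a controller exists and how much information it needs.

## III. Main Results

### A. Stabilizability of Sampled 2-D Systems

Let $\Lambda=\frac{2\pi}{h_1}\mathbb Z\times\frac{2\pi}{h_2}\mathbb Z$. An *alias class* is a nonempty set of the form $\mathcal Z\cap(s+i\Lambda)$. Consider the following conditions.

- **(C1)** $A_{11}$ and $A_{22}$ are Hurwitz. In particular, every alias class is finite.
- **(C2)** For each alias class $\{s^1,\dots,s^\kappa\}$, if row vectors $\ell_j$ satisfy $\ell_jP(s^j)=0$ and $\sum_j\ell_j\hat\beta(s^j)=0$, then every $\ell_j$ is zero.
- **(C3)** For each alias class $\{s^1,\dots,s^\kappa\}$, if $P(s^j)v_j=0$ and $\sum_j\hat\mu(s^j)v_j=0$, then every $v_j$ is zero.

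To include quantization and triggering, let the controller receive $\bar y$ and emit $u^c$ through causal links that satisfy

$$
|\bar y_k-y_k|\le\delta|y_k|,\qquad|u_k-u^c_k|\le\delta|u^c_k|. \tag{3}
$$

**Theorem 1.** For every plant (1), periods $h$, hold $\beta$ and sampler $\mu$, the following are equivalent.

(a) For some $q\in[1,\infty]$ there is a $q$-stabilizing causal controller.

(b) Conditions (C1)–(C3) hold.

(c) There are $\delta,\gamma>0$ and a linear shift-invariant causal controller, given by a finite recursion, such that for all links satisfying (3) and all $q\in[1,\infty]$,
$$\|(x,u)\|_q\le\gamma\|(w,x^0,e)\|_q .$$

**Remark 1.** Let $\delta\le1$ and let $\mathcal Q$ be a logarithmic quantizer with sector bound $\delta/3$. Transmit $\mathcal Q(y_k)$ only when it differs from the held value $\bar y_{k-(0,1)}$ by more than $\frac\delta3|\mathcal Q(y_k)|$, and otherwise keep that value. This link satisfies (3). Each site decides locally, and neither coordinate needs to be bounded.

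**Corollary 1.** Assume (C1) and (2). If $h_i|\operatorname{Im}s_i|<\pi$ for all $s\in\mathcal Z$ and $i=1,2$, then statement (c) holds for the standard network.

### B. Slowly Sampled 2-D Systems

Let $\kappa(h)$ be the largest size of an alias class. A *$\kappa$-point network* for $(B,C)$ has parameters $\theta\in\Omega$ and $\sigma>0$. For $j=0,\dots,\kappa-1$, it measures $Cx(kh-j\theta)$ and applies an independent pulse $Bu_{k,j}$ on the square $kh+j\theta+[0,\sigma)^2$. These squares are required to lie in cell $k$.

Call a matrix *nonresonant* if no three entries of its list of eigenvalues, counted with multiplicity, satisfy $\lambda_3-\lambda_1=t(\lambda_2-\lambda_1)$ with $t\in\mathbb Q\setminus\{0,1\}$. All matrices of order at most two are nonresonant, and so are almost all matrices of each order.

**Theorem 2.** Assume (C1) and $\mathcal Z\neq\emptyset$.

(i) Stabilization requires $m\ge\kappa(h)$ and $p\ge\kappa(h)$. Conversely, if (2) holds, then some $\kappa(h)$-point network satisfies (C2) and (C3).

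(ii) If the plant is strictly unstable, there is $h^*$ with two properties. First, $\kappa(h)\ge2$ whenever $\min(h_1,h_2)>h^*$. Second, every zero-order hold $\beta\equiv B$ violates (C2) whenever $\max(h_1,h_2)>h^*$.

(iii) If $A_{11}$ and $A_{22}$ are nonresonant, then $\kappa(h)\le2$ for almost every $h\in(0,\infty)^2$.

Consider a single-input single-output plant that satisfies all of these hypotheses. At almost all long periods it needs exactly two inputs and two measurements per cell. No choice of hold shape, anti-aliasing filter supported in a cell, or nonlinear control law makes one enough. In 1-D, one of each is enough outside a discrete set of periods.

**Remark 2.** Nonresonance cannot be dropped from (iii). Take $A_{11}=A_{22}=-I_3$, $A_{21}=I_3$, and $A_{12}$ with eigenvalues $2$ and $2\pm i$. For each $Y\in[1,2]$, the set $\mathcal Z$ contains the three points with $s_2=Y-1$ and $s_1+1\in\{2/Y,(2\pm i)/Y\}$. Hence $\kappa(h)\ge3$ whenever $h_1\ge2\pi$.

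### C. Bit Rate of Quantized and Event-Triggered 2-D Systems

A *coded controller* has two parts. An encoder emits at each site $k$ a symbol that depends on $(y_j)_{j\le k}$. A decoder computes $u_k$ from the symbols at the sites $j\le k$. Silence counts as a symbol, so information carried by the timing of events is included.

For an $\infty$-stabilizing coded controller, let $\mathcal N(L)$ be the number of symbol arrays on $\{0,\dots,L-1\}^2$ produced by data of norm at most the $\epsilon$ of Definition 1. Under (C1), define

$$
H(A)=\frac1{2\pi}\int_{-\infty}^{\infty}\ \sum_{\lambda\in\operatorname{spec}\Phi(i\omega)}\max(\operatorname{Re}\lambda,0)\,d\omega, \tag{4}
$$

with eigenvalues counted by algebraic multiplicity. The integrand has compact support. The proof of Theorem 2 shows that $H(A)>0$ for strictly unstable plants.

**Theorem 3.** Assume (C1)–(C3).

(i) Every $\infty$-stabilizing coded controller satisfies
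$$\liminf_{L\to\infty}\frac{\ln\mathcal N(L)}{L^2h_1h_2}\ge H(A).$$

(ii) Let $R>H(A)$ and $\epsilon>0$. There are $L$ and a coded controller that keeps $\|(x,u)\|_\infty$ uniformly bounded over all data with $\|(w,x^0,e)\|_\infty\le\epsilon$. It sends one packet for each block of $L\times L$ cells, from a fixed alphabet of at most $\exp(RL^2h_1h_2)$ letters.

The threshold is therefore $H(A)/\ln2$ bits per unit area. It is the same for all admissible periods, holds and samplers, and event triggering cannot lower it. Theorem 3 also bounds the cost of the slow sampling that Theorem 2 permits.

**Corollary 2.** Suppose that a causal controller gives $\|(x,u)\|_\infty\le\gamma$ whenever $\|(w,x^0,e)\|_\infty\le1$. Then (C1) holds and, with $\bar\beta=\sup_\Omega|\beta|$,

$$
2\sqrt m\,\bar\beta\gamma+2\ \ge\ \exp\big(h_1h_2H(A)/m\big).
$$

For fixed $m$ and $\bar\beta$, the gain for a strictly unstable plant must thus grow exponentially in the *area* of a cell.

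## IV. Example

Consider the heat exchanger model of [1], [3], with coefficients chosen so that

$$
A=\begin{pmatrix}-1&g\\1&-1\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},\qquad C=\begin{pmatrix}1&1\end{pmatrix},\qquad g>1.
$$

Put $X=s_1+1$, $Y=s_2+1$ and $\omega_0=\sqrt{g-1}$. Then $\mathcal Z$ is given by $XY=g$, $\operatorname{Re}X\ge1$ and $\operatorname{Re}Y\ge1$. The null vectors of $P$ are $(Y,1)^T$ on the right and $(Y,g)$ on the left, so (2) holds.

Since $\operatorname{Re}Y=g\operatorname{Re}X/|X|^2$, distinct points of $\mathcal Z$ with equal real parts are complex conjugates. Hence $\kappa(h)\le2$, and a two-point network works at *every* $h$.

Write $X=|X|e^{i\phi}$ with $0<\phi<\pi/2$, and put $\nu_1=\operatorname{Im}X$ and $\nu_2=-\operatorname{Im}Y$. Then $\nu_1\nu_2=g\sin^2\phi$, $\operatorname{Re}X=\nu_1\cot\phi$ and $\operatorname{Re}Y=\nu_2\cot\phi$. It follows that $\kappa(h)=1$ exactly when

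$$
g<\nu_1\nu_2+\max\Big(\frac{\nu_1}{\nu_2},\frac{\nu_2}{\nu_1}\Big)\qquad\text{for all }\nu_i\in\frac{\pi}{h_i}\{1,2,\dots\}. \tag{5}
$$

The transform of the zero-order hold vanishes at a point of $\mathcal Z$ exactly when $\max(h_1,h_2)\ge2\pi/\omega_0$. So the standard network admits a stabilizing controller if and only if (5) holds and $\max(h_1,h_2)<2\pi/\omega_0$. For equal periods this reduces to $h_1=h_2<\pi/\omega_0$. Finally, (4) gives

$$
H(A)=\frac{g\arctan\omega_0-\omega_0}{\pi}.
$$

For $g=2$, a square lattice must have period below $\pi$, and the threshold is about $0.262$ bits per unit area.

The simulation in [1] uses $A_{11}=1$, which violates (C1). By Theorem 1, that plant cannot be stabilized in the sense of Definition 1 at any periods. The obstruction is a variation of $x_h$ inside one row of cells, which a discretization with states constant along the cell edges does not represent.

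## V. Conclusion

For linear Roesser plants on rectangular lattices, Theorems 1 and 3 describe the sampling schemes that permit causal stabilization and the bit rate at which it becomes possible. The feature specific to two dimensions is that the unstable modes form a curve, whose translates intersect robustly. This makes slow single-channel sampling fail, while a generic plant avoids triple intersections at almost all periods. Nonlinear plants, noisy links and controllers with half-plane information are not treated here.

## Appendix

### A. An Exact Finite-Dimensional Reduction

Let $\mathcal X$ be the space of bounded Borel maps $\Omega\to\mathbb C^n$ with the supremum norm. A function on the quadrant is a sequence in $\mathcal X$.

Call an operator $(Wf)_k=\sum_{0\le j\le k}W_jf_{k-j}$ *stable* if $\sum_j\|W_j\|<\infty$. Its symbol is $W(\zeta)=\sum_jW_j\zeta^j$ for $\zeta\in\bar{\mathbb D}^2$. A stable operator is bounded in every norm $\|\cdot\|_q$. By causality, the same bound holds on every *rectangle* of cells $\{0\le k\le\bar k\}$.

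**Lemma 1.** Assume (C1). There are an integer $r$, a bounded cellwise map $F:\mathcal X\to\mathbb C^r$, and real stable matrix operators $M,N,G,D$ with symbols holomorphic near $\bar{\mathbb D}^2$, such that $\xi=Fx$ satisfies

$$
M\xi=Nu+d,\qquad y=G\xi+Du+e'. \tag{6}
$$

The sequences $d$ and $e'$ depend linearly on the data and not on $u$. On every rectangle and for every $q$,

$$
\|(d,e')\|_q\le c\|(w,x^0,e)\|_q,\qquad\|x\|_q\le c\|(\xi,u,w,x^0)\|_q.
$$

Every sequence $d$ is produced by $x^0=0$ and some $w$ with $\|w\|_q\le c\|d\|_q$ on every rectangle.

*Proof.* Let $E=\operatorname{diag}(E_1,E_2)$, where $E_i$ is causal convolution with $e^{A_{ii}t}$ in the variable $z_i$. Let $A_o=A-\operatorname{diag}(A_{11},A_{22})$ and $K=EA_o$. Equation (1) becomes

$$
x=Kx+E\mathcal Hu+f,\qquad f=Ew+\big(e^{A_{11}z_1}x_h(0,z_2),\ e^{A_{22}z_2}x_v(z_1,0)\big).
$$

Choose $\rho>1$ so that $E$ has finite norm $\|W\|_\rho=\sum_j\rho^{j_1+j_2}\|W_j\|$. This norm is complete and submultiplicative.

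Let $\Pi_i$ average in $z_i$ over half-open subintervals of length $h_i/\nu$, and let $\Pi=\Pi_1\Pi_2$. Then $\|E_i(I-\Pi_i)\|_\rho=O(1/\nu)$. Indeed, on a complete subinterval the kernel may be replaced by its deviation from its mean, and the last, incomplete subinterval has length $O(1/\nu)$.

The operator $(K(I-\Pi))^2$ is block diagonal, with first block

$$
E_1A_{12}(I-\Pi)E_2A_{21}(I-\Pi).
$$

Replacing each $E_i$ by $E_i\Pi_i$ changes this block by $O(1/\nu)$. It also makes the block zero, because $\Pi_1$ commutes with $I-\Pi$ and with $E_2$, and $\Pi_1\Pi_2(I-\Pi)=0$. The second block is treated in the same way. Hence, for a large fixed $\nu$, the operator $T=I-K(I-\Pi)$ has an inverse of finite $\rho$-norm.

Write $\Pi=JF$, where $F$ lists the $r=n\nu^2$ subcell averages and $J$ forms the step function with given values. Since $I-K=T-KJF$,

$$
x=T^{-1}(KJ\xi+E\mathcal Hu+f).
$$

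Applying $F$ and $\mathcal S$ gives (6) and the two estimates, with

$$
M=I-FT^{-1}KJ,\qquad N=FT^{-1}E\mathcal H,\qquad d=FT^{-1}f,
$$
$$
G=\mathcal ST^{-1}KJ,\qquad D=\mathcal ST^{-1}E\mathcal H,\qquad e'=e+\mathcal ST^{-1}f.
$$

For the last assertion, let $J'$ place smooth bumps in the interiors of the subcells, normalized so that $FJ'=I$. Given $d$, take

$$
w=\operatorname{diag}(\partial_1-A_{11},\partial_2-A_{22})J'd-A_o(I-\Pi)J'd.
$$

Then $Ew=TJ'd$, and so $FT^{-1}Ew=d$. ∎

**Lemma 2.** Assume (C1).

(i) $M(\zeta)$ is invertible if $\zeta\in\bar{\mathbb D}^2$ and $\zeta_1\zeta_2=0$.

(ii) (C2) holds if and only if $(M\ \ N)$ has full row rank on $\bar{\mathbb D}^2$. (C3) holds if and only if $\binom MG$ has full column rank on $\bar{\mathbb D}^2$.

(iii) $\displaystyle\int_{\mathbb T^2}\ln|\det M|-\ln|\det M(0)|=h_1h_2H(A)$.

*Proof.* All operators are evaluated at $\zeta$. The map $F$ is a bijection from $\ker(I-K)$ onto $\ker M$, with inverse $T^{-1}KJ$.

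(i) Let $\zeta_2=0$ and $x=Kx$. Then $x_h$ on each horizontal line is bounded by a constant times the supremum of $x_v$ on that line. Also $x_v$ is a Volterra integral of $x_h$ starting from $z_2=0$. Iteration gives $|x_v(z)|\le\|x\|(cz_2)^j/j!$ for all $j$, so $x=0$. The case $\zeta_1=0$ is symmetric.

(ii) By (i) we may assume $\zeta_i=e^{-s_ih_i}$ with $\operatorname{Re}s_i\ge0$. For $x\in\mathcal X$, put $\hat x(s)=\int_\Omega e^{-s\cdot z}x(z)\,dz$. Up to a constant factor, the vectors $\hat x(s+i\tau)$, $\tau\in\Lambda$, are the Fourier coefficients of $e^{-s\cdot z}x$.

Let $R(s)=\operatorname{diag}((s_1I-A_{11})^{-1},(s_2I-A_{22})^{-1})$. The operator $E(\zeta)$ is convolution applied to the extension $x(z+kh)=\zeta^{-k}x(z)$, $k\in\mathbb Z^2$. Hence, at every point $s'\in s+i\Lambda$,

$$
\widehat{Ex}(s')=R(s')\hat x(s'),\qquad\widehat{(I-K)x}(s')=R(s')P(s')\hat x(s'). \tag{7}
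$$

Let $s^1,\dots,s^\kappa$ be the points of $\mathcal Z$ in $s+i\Lambda$. The functions

$$
x=\sum_je^{s^j\cdot z}v_j,\qquad P(s^j)v_j=0,
$$

lie in $\ker(I-K)$. By (7), every element of this kernel agrees almost everywhere with such a function. It then agrees everywhere, because $K^2$ is an area integral and annihilates null functions. For such $x$,

$$
GFx=\mathcal Sx=\sum_j\hat\mu(s^j)v_j.
$$

This proves the assertion about (C3), and it shows that $\dim\ker M=\sum_j\dim\ker P(s^j)$.

Given rows with $\ell_jP(s^j)=0$, define the functional $\varphi(x)=\sum_j\ell_jR(s^j)^{-1}\hat x(s^j)$. By (7), $\varphi(I-K)=0$. Therefore $\varphi T=\varphi KJF$, that is, $\varphi=\ell FT^{-1}$ with $\ell=\varphi KJ$. Moreover, $\ell MF=\varphi(I-K)=0$, and so $\ell M=0$ because $F$ is onto.

The map $(\ell_j)\mapsto\ell$ is injective, since $\ell$ determines $\varphi$ and distinct Fourier coefficients are independent functionals. By the dimension count, it is onto the left kernel of $M$. Finally,

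$$
\ell N=\varphi E\mathcal H=\sum_j\ell_j\hat\beta(s^j),
$$

which proves the assertion about (C2).

(iii) Fix $s_1=i\omega$ and regard all operators as functions of $s_2$, near a point with positive real part. For a holomorphic operator function $W$, let $\Sigma(W)$ be the space of meromorphic vector germs $v$ with $Wv$ holomorphic, modulo holomorphic germs. For a square matrix function with $\det W\not\equiv0$, the Smith form shows that $\dim\Sigma(W)$ is the order of the zero of $\det W$.

The maps $F$ and $T^{-1}KJ$ induce inverse isomorphisms between $\Sigma(I-K)$ and $\Sigma(M)$. By (7), taking Fourier coefficients maps $\Sigma(I-K)$ into $\bigoplus_{\tau\in\Lambda}\Sigma(P(\cdot+i\tau))$. This map is onto, as the germs $e^{(s+i\tau)\cdot z}v(s_2)$ show. It is also injective. Otherwise, the leading polar coefficient of some germ would be a nonzero element of $\ker(I-K)$ whose Fourier coefficients all vanish.

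Thus the zeros of $\det M(e^{-i\omega h_1},\cdot)$ in the open disc are, with multiplicity, the numbers $e^{-\lambda h_2}$ with

$$
\lambda\in\operatorname{spec}\Phi(i\omega+2\pi ij/h_1),\qquad j\in\mathbb Z,\qquad\operatorname{Re}\lambda>0.
$$

Apply Jensen's formula in $\zeta_2$ and average over $\omega\in[0,2\pi/h_1)$. The zeros contribute $h_1h_2H(A)$. By (i), the mean of $\ln|\det M(\zeta_1,0)|$ over the circle is $\ln|\det M(0)|$. ∎

### B. Proof of Theorem 1 and Corollary 1

Statement (c) implies (a) by taking ideal links.

**(a) implies (b).** We first show that every real or complex solution of (1) with $u=0$ satisfies

$$
\|x\|_q\le c\|(w,x^0,\mathcal Sx)\|_q \tag{8}
$$

on every rectangle, with $c$ independent of the rectangle.

It suffices to consider real solutions, scaled so that the norm on the right is at most $\epsilon$. Drive the loop with the data $(w,x^0,e=-\mathcal Sx)$, set to zero outside the rectangle. By induction on $k_1+k_2$, the measurements and inputs on the rectangle are the same as for zero data. The two closed-loop states therefore differ by $x$ there, and Definition 1 bounds both. This proves (8).

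*Condition (C1).* Suppose that $A_{11}v=\lambda v$ with $v\neq0$ and $\operatorname{Re}\lambda\ge0$. For $\eta>0$, take a smooth $\psi\ge0$ supported in $(0,h_2)$, with maximum $1$ and integral at most $\eta$. On the first row of cells put

$$
x_h=e^{(\lambda+\eta)z_1}\psi(z_2)v,\qquad x_v=e^{(\lambda+\eta)z_1}A_{21}v\int_0^{z_2}\psi.
$$

This solves (1) with $u=0$ and $w=(\eta x_h-A_{12}x_v,\,-A_{22}x_v)$. The samples with $k_2=0$ vanish. On the first $L$ cells of the row, $\|w\|_q\le c\eta\|x\|_q$ and $\|x^0\|_q=|v|$, while $\|x\|_q\to\infty$ as $L\to\infty$. For small $\eta$ this contradicts (8). The argument for $A_{22}$ is symmetric. We may now use Lemmas 1 and 2.

*Condition (C3).* Suppose that $M(\zeta)v=0$ and $G(\zeta)v=0$, with $|v|=1$ and $\zeta\in\bar{\mathbb D}^2$. For $0<t<1$, put $\xi_k=(t\zeta)^{(L,L)-k}v$ on the rectangle $k\le(L,L)$. Then $\|\xi\|_q\ge1$. The terms of the series $M(t\zeta)$ that are missing from $(M\xi)_k$ contribute at most $ct^L$, so

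$$
\|M\xi\|_q\le|M(t\zeta)v|\,\|\xi\|_q+c(L+1)^2t^L.
$$

The same estimate holds for $G$. Taking $t$ close to $1$ and then $L$ large makes $\|(M\xi,G\xi)\|_q/\|\xi\|_q$ arbitrarily small.

Realize $d=M\xi$ by Lemma 1, with $u=0$ and $e=0$. Since $M(0)$ is invertible, the resulting solution has $Fx=\xi$. Its data and samples are bounded by $c\|(M\xi,G\xi)\|_q$. This contradicts (8).

*Condition (C2).* Suppose that $\ell M(\zeta)=0$ and $\ell N(\zeta)=0$, with $\ell\ne0$. Put $a_k=(t\zeta)^k$, and write $\tilde d=\sum_ka_kd_k$, and similarly for $\xi$ and $u$. By (6),

$$
\ell\tilde d=\ell M(t\zeta)\tilde\xi-\ell N(t\zeta)\tilde u.
$$

By Lemma 1 and Definition 1, $\xi$ and $u$ stay bounded in $\ell_q$ as $d$ ranges over some fixed real ball about $0$ in $\ell_q$. Let $q'$ be the conjugate exponent. Hölder's inequality gives $|\ell\tilde d|\le o(1)\|a\|_{q'}$ uniformly on this ball as $t\to1$. By duality, however, the supremum of $|\ell\tilde d|$ on the ball is at least a fixed multiple of $\|a\|_{q'}$. This is a contradiction.

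**(b) implies (c).** For every $L\ge1$, Lemma 2(i) and (ii) show that $(M\ \ (\zeta_1\zeta_2)^LN)$ has full row rank on $\bar{\mathbb D}^2$. The maximal ideals of the convolution algebra $\ell_1(\mathbb N^2)$ are the evaluations at points of $\bar{\mathbb D}^2$. The maximal minors therefore generate the unit ideal, and Cramer's rule gives a stable right inverse.

Argue in the same way for $\binom MG$, and take real parts of the coefficients. We obtain real stable $X,U,Y,V$ with

$$
MX-NU=I,\qquad YM-VG=I,\qquad U\text{ divisible by }(\zeta_1\zeta_2)^L. \tag{9}
$$

In particular, $X(0)=M(0)^{-1}$. Put $W=YN+VD$. By (6) and (9),

$$
\hat\xi:=Wu-Vy=\xi-Yd-Ve'. \tag{10}
$$

Take $L=1$, and suppose that a sequence $\chi$ satisfies

$$
X\chi=\hat\xi+\varepsilon_1,\qquad u=U\chi+\varepsilon_2. \tag{11}
$$

With $\varepsilon_3=\varepsilon_1-Yd-Ve'$, we have

$$
\xi=X\chi-\varepsilon_3,\qquad\chi=MX\chi-NU\chi=d+M\varepsilon_3+N\varepsilon_2.
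$$

Lemma 1 then gives, on every rectangle and with $c$ independent of $q$,

$$
\|(\chi,x,u,y)\|_q\le c\|(w,x^0,e)\|_q+c\|(\varepsilon_1,\varepsilon_2)\|_q. \tag{12}
$$

Truncate $X,U,V,W$ to polynomials $X',U',V',W'$, keeping the constant terms, with errors at most $\delta\le1$ in $\ell_1$ norm. The controller is the finite recursion

$$
X'\chi=W'u^c-V'\bar y,\qquad u^c=U'\chi.
$$

It is well defined and causal, because $X'(0)$ is invertible and $U'(0)=0$. Under (3) it satisfies (11) with $\|(\varepsilon_1,\varepsilon_2)\|_q\le c\delta\|(\chi,y)\|_q$. All norms are finite on a rectangle, so for small $\delta$ the last term of (12) can be absorbed. Letting the rectangle grow proves (c). ∎

For Corollary 1, the hypothesis makes every alias class a single point. The zero-order hold has

$$
\hat\beta(s)=\frac{1-e^{-s_1h_1}}{s_1}\cdot\frac{1-e^{-s_2h_2}}{s_2}\,B, \tag{13}
$$

and the hypothesis keeps the scalar factor nonzero on $\mathcal Z$. Also $\hat\mu=C$. So (C2) and (C3) reduce to (2). ∎

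### C. Proof of Theorem 2

**(i)** Conditions (C2) and (C3) require injective linear maps from spaces of dimension at least $\kappa(h)$ into $\mathbb C^m$ and $\mathbb C^p$. This gives the lower bounds.

Conversely, only finitely many $\tau\in\Lambda\setminus\{0\}$ have $i\tau\in\mathcal Z-\mathcal Z$. Choose a small $\theta$ with positive entries such that $\tau\cdot\theta\notin2\pi\mathbb Z$ for all of them. The numbers $e^{-s\cdot\theta}$ are then distinct within each alias class. Choose $\sigma$ so small that the pulses fit in the cell and $b(s)=\int_{[0,\sigma)^2}e^{-s\cdot z}dz$ has no zero on $\mathcal Z$.

The blocks of $\hat\mu(s)$ are $e^{-js\cdot\theta}C$, and those of $\hat\beta(s)$ are $b(s)e^{-js\cdot\theta}B$, for $0\le j<\kappa(h)$. By the Vandermonde determinant, the relations in (C2) and (C3) force $\ell_jB=0$ and $Cv_j=0$ for each member of the class. Condition (2) then gives $\ell_j=0$ and $v_j=0$.

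**(ii)** Outside a finite set of values of $s_1$, the eigenvalues of $\Phi(s_1)$ are locally holomorphic. By strict instability and continuity, there is a line $\sigma_1+i\mathbb R$, with $\sigma_1>0$, that avoids this set and on which some eigenvalue has positive real part somewhere. Continue that eigenvalue to a holomorphic function $\lambda$ on a strip around the line.

The function $\psi(\omega)=\operatorname{Re}\lambda(\sigma_1+i\omega)$ is negative for large $|\omega|$, because $\Phi(\infty)=A_{22}$ is Hurwitz. Choose a regular value $\sigma_2\in(0,\max\psi)$. Let $\omega_-<\omega_+$ be the first and last solutions of $\psi=\sigma_2$, and put $s_\pm=\sigma_1+i\omega_\pm$. Then $\psi'(\omega_-)>0>\psi'(\omega_+)$, and so $\lambda'(s_-)\ne\lambda'(s_+)$.

Consider the following equation for $s_1$, with parameter $\tau\in\mathbb R^2$:

$$
\lambda(s_1+i\tau_1)-\lambda(s_1)=i\tau_2.
$$

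At $\tau^0=(\omega_+-\omega_-,\ \operatorname{Im}\lambda(s_+)-\operatorname{Im}\lambda(s_-))\neq0$, it has the simple root $s_1=s_-$. By the implicit function theorem, it has a nearby root for every $\tau$ in a small disc about $\tau^0$, which we choose to exclude $0$. Both $(s_1,\lambda(s_1))$ and its translate by $i\tau$ have real parts close to $(\sigma_1,\sigma_2)$, so both lie in $\mathcal Z$. When both periods are large, $\Lambda$ meets the disc. Hence $\kappa(h)\ge2$.

For the second property, note that the spectral abscissa of $\Phi(s_1)$ is the logarithm of the spectral radius of $e^{\Phi(s_1)}$. By Vesentini's theorem [20], the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. The abscissa is continuous on the closed right half-plane, negative near infinity, and positive at an interior point. By the maximum principle, it is positive on an interval of the imaginary axis. In particular, $H(A)>0$.

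For large $h_1$, this interval contains a point $2\pi ij/h_1$ with $j\in\mathbb Z\setminus\{0\}$. Then (13) vanishes at a point of $\mathcal Z$, and (C2) fails. The same argument applies to $h_2$.

**(iii)** Put $a=(2\pi i/h_1,2\pi i/h_2)$. An alias class with at least three points contains $s$, $s+ka$ and $s+la$ for some distinct nonzero $k,l\in\mathbb Z^2$. There are countably many pairs $(k,l)$, so it suffices to show that each pair occurs only on a null set of periods.

*Case 1: $k_1=l_1=0$.* Three eigenvalues of $\Phi(s_1)$ then satisfy $\lambda_3-\lambda_1=t(\lambda_2-\lambda_1)$, with $t=l_2/k_2\notin\{0,1\}$. Form the product of $\lambda_3-\lambda_1-t(\lambda_2-\lambda_1)$ over all ordered triples of distinct positions in the eigenvalue list. It is symmetric in the eigenvalues, hence rational in $s_1$. It is nonzero at infinity because $A_{22}$ is nonresonant. So only finitely many $s_1$, and thus finitely many $h_2$, can occur. The case $k_2=l_2=0$ is symmetric.

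*Case 2: all other pairs.* Let $\Gamma$ be the union of the irreducible components of $\{\det P=0\}$ that meet $\mathcal Z$. The top-degree part of $\det P$ is $s_1^{n_h}s_2^{n_v}$, so a line in $\Gamma$ would be parallel to an axis. Such a line would make $\mathcal Z$ unbounded. Hence $\Gamma$ contains no line.

Consider the algebraic set

$$
\{(s,a)\in\mathbb C^4:\ s,\ s+ka,\ s+la\in\Gamma\}.
$$

If its projection to the $a$-plane lies in a proper algebraic subset, then that projection meets $i\mathbb R^2$ in a null set, and we are done.

Otherwise some irreducible component projects dominantly, and the projection has a holomorphic section $s(a)$ on a small bidisc. Let $S=\partial s/\partial a$. The three maps $s$, $s+ka$ and $s+la$ take values in a curve, so their Jacobian determinants vanish:

$$
\det S=0,\qquad k_2S_{11}+k_1S_{22}+k_1k_2=0,\qquad l_2S_{11}+l_1S_{22}+l_1l_2=0.
$$

If $l=tk$, these equations give $(t^2-t)k_1k_2=0$, which is Case 1. So $k$ and $l$ are linearly independent, and $S_{11}$ and $S_{22}$ are constant. Therefore

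$$
s_1=S_{11}a_1+\psi_1(a_2),\qquad s_2=S_{22}a_2+\psi_2(a_1),\qquad\psi_1'(a_2)\psi_2'(a_1)=S_{11}S_{22}.
$$

At least one of $\psi_1'$ and $\psi_2'$ is constant, say $\psi_1'$. For fixed $a_1$, all three maps are then affine in $a_2$. Since $\Gamma$ contains no line, they are constant in $a_2$. Their second components give $S_{22}=S_{22}+k_2=S_{22}+l_2=0$. Thus $k_2=l_2=0$, which contradicts independence. ∎

### D. Proof of Theorem 3 and Corollary 2

Let $M_L$ be the compression of $M$ to $\{0,\dots,L-1\}^2$. It is block triangular of order $n_L=rL^2$, with $\det M_L=(\det M(0))^{L^2}\ne0$.

We use the multilevel block form of the Avram–Parter theorem [21]. For a continuous matrix symbol $M$ and a continuous function $\psi$ on $[0,\infty)$,

$$
L^{-2}\operatorname{tr}\psi(M_LM_L^*)\longrightarrow\int_{\mathbb T^2}\operatorname{tr}\psi(MM^*). \tag{14}
$$

**(i)** By Lemma 1, there is $\epsilon'>0$ such that every $d$ in the cube $[-\epsilon',\epsilon']^{n_L}$ is produced by admissible data. The corresponding $\xi$ has Euclidean norm at most $cL$ on the block, and $u$ takes at most $\mathcal N(L)$ values there. By (6), the cube is covered by $\mathcal N(L)$ translates of the image under $M_L$ of a ball of radius $cL$.

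Fix $\eta>0$. Suppose that exactly $j$ of the singular values $\sigma_i$ of $M_L$ are below $\eta$, and project orthogonally onto the span of their left singular vectors. The volume of the projected cube is $(2\epsilon')^j$ times the sum of the absolute values of the maximal minors of a matrix with orthonormal rows. By the Cauchy–Binet formula, this volume is at least $(2\epsilon')^j$. Each projected ellipsoid has volume at most

$$
\big(cL\sqrt{2\pi e/j}\,\big)^j\prod_{\sigma_i<\eta}\sigma_i.
$$

Hence, with $c_1$ independent of $\eta$ and $L$,

$$
\begin{aligned}
\ln\mathcal N(L)&\ge\sum_{\sigma_i<\eta}\ln\frac\eta{\sigma_i}-\frac j2\ln\frac{c_1\eta^2L^2}j\\
&\ge\sum_{i=1}^{n_L}\ln\max(\sigma_i,\eta)-\ln|\det M_L|-c_1\eta^2L^2.
\end{aligned}
$$

The last bound is trivial when $j=0$. By (14) and Lemma 2(iii),

$$
\liminf_{L\to\infty}L^{-2}\ln\mathcal N(L)\ge h_1h_2H(A)-c_1\eta^2.
$$

Now let $\eta\to0$.

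**(ii)** *The code.* Fix $t\in(0,1)$ and tile $\mathbb N^2$ by blocks of $L\times L$ sites. We first show that every sequence $g$ with entries in $[-t,t]$ can be decomposed, block by block, as

$$
g=M\chi+v, \tag{15}
$$

where $\chi$ has entries in $[-1,1]$ and each block of $v$ lies in a fixed finite set $\mathcal V$.

Suppose that $\chi$ has been chosen on the blocks that precede a given block in the product order. On that block, (15) reads $M_L\chi+v=g'$, where $g'$ is $g$ minus the contribution of the earlier blocks. The coefficients of $M$ are summable. So the entries of this contribution are bounded everywhere, and they are at most $t$ outside a strip of fixed width along the left and lower edges of the block.

Thus $g'\in\Delta Q$, where $Q=[-1,1]^{n_L}$ and $\Delta$ is diagonal. All diagonal entries of $\Delta$ equal $2t$, except for $O(L)$ entries that equal a larger constant.

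Choose a maximal set $\mathcal V\subset\Delta Q$ for which the sets $v+\frac12M_LQ$, $v\in\mathcal V$, are disjoint. By maximality the sets $v+M_LQ$ cover $\Delta Q$, so (15) can be continued to the new block.

The volume of a zonotope is proportional to the sum of the absolute maximal minors of its generating matrix. Therefore

$$
|\mathcal V|\le\frac{\operatorname{vol}(\Delta Q+\frac12M_LQ)}{\operatorname{vol}(\frac12M_LQ)}=\frac1{|\det M_L|}\sum\big|\text{maximal minors of }(M_L\ \ 2\Delta)\big|.
$$

Exactly $\binom{n_L}j^2$ of these minors use $j$ columns of $2\Delta$, and $\sum_j\binom{n_L}j^2t^j\le(1+\sqrt t)^{2n_L}$. The Cauchy–Schwarz inequality with weights $t^j$, followed by the Cauchy–Binet formula, gives

$$
|\mathcal V|\le\frac{(1+\sqrt t)^{n_L}\det(M_LM_L^*+4\Delta^2/t)^{1/2}}{|\det M_L|}.
$$

For fixed $t$, the matrix $4\Delta^2/t-16tI$ is positive semidefinite, with rank $O(L)$ and bounded norm. Removing it changes the logarithm of the determinant by $O(L)$. By (14),

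$$
\limsup_{L\to\infty}\frac{\ln|\mathcal V|}{L^2}\le r\ln(1+\sqrt t)+\frac12\int_{\mathbb T^2}\ln\det(MM^*+16tI)-\ln|\det M(0)|.
$$

By monotone convergence and Lemma 2(iii), the right side tends to $h_1h_2H(A)$ as $t\to0$. Fix $t$ and then $L$ so that $|\mathcal V|\le\exp(RL^2h_1h_2)$.

*The controller.* Use (9) with this $L$. The encoder can reproduce $u$ from its own symbols, so it can compute $\hat\xi$ in (10). It can therefore compute

$$
g=M\hat\xi-Nu=d-M(Yd+Ve').
$$

This sequence depends only on the data. By scaling the code, we may assume that $\epsilon$ is so small that the entries of $g$ lie in $[-t,t]$. For data outside the admissible set, the encoder may send any letter.

At the upper right site of each block, the encoder knows $g$ on that block and on all preceding blocks. It sends the index of the block of $v$ in (15). The decoder applies $u=Uv$. This is causal, since $u_k$ involves only the $v_j$ with $j\le k-(L,L)$, and their packets were sent at sites at most $k-(1,1)$.

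By (9) and (15),

$$
M\hat\xi=NUv+M\chi+v=M(Xv+\chi).
$$

Since $M(0)$ is invertible, $\hat\xi=Xv+\chi$. Both $v$ and $\chi$ are uniformly bounded, and hence so are $u$ and $\hat\xi$. Equation (10) and Lemma 1 then bound $\xi$ and $x$. ∎

For Corollary 2, Theorem 1 gives (C1)–(C3). If $\bar\beta=0$, then (C2) forces $\mathcal Z=\emptyset$ and $H(A)=0$, so the claim is trivial.

Otherwise, round each component of the controller output to the nearest multiple of $1/(\sqrt m\,\bar\beta)$. The rounding acts as an additional disturbance of norm at most $1/2$. The rounded controller is therefore $\infty$-stabilizing with $\epsilon=1/2$, and it takes at most $(2\sqrt m\,\bar\beta\gamma+2)^m$ values at each site. Use these values as the symbols and apply Theorem 3(i). ∎
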